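# A SHORT PROOF OF THE TURNPIKE THEOREM WITH INTERIOR DECAY FOR PROBLEMS WITHOUT TERMINAL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

We give a short proof of the main theorem of Gugat and Lazar (2023), with its original hypotheses and constants. The theorem concerns constrained, possibly nonlinear optimal control problems with a free terminal state that are strictly dissipative and satisfy a cheap control condition. Under these assumptions, the deviation of an optimal pair from the steady state, integrated over $[t,T]$, obeys a linear differential inequality in $t$. One integration then replaces the selection of intermediate times and the induction in the original proof. It also gives a stronger conclusion: the integrated deviation decays exponentially in $t$, up to the additive constant in the cheap control condition. Two examples show that this estimate is sharp.

**Keywords:** optimal control, turnpike property, interior decay, cheap control, differential inequality.

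## 1. Introduction

Turnpike theorems say that optimal trajectories spend most of a long time horizon near a steady state. They originate in mathematical economics (Dorfman *et al.*, 1958). Exponential estimates were obtained by Damm *et al.* (2014) for dissipative problems in discrete time and by Trélat and Zuazua (2015) for ordinary differential equations. For measure turnpikes in infinite dimensions, see Trélat and Zhang (2018).

Interior decay was introduced by Gugat (2021) for problems with a prescribed terminal state. Gugat and Lazar (2023) treated the free terminal state under strict dissipativity and a cheap control condition. Their proof selects, by averaging, a time at which the deviation from the steady state is small, and restarts the problem there. This step is repeated along a sequence of shrinking intervals, with a recursion for the error terms. A related iteration is used by Esteve-Yagüe *et al.* (2022). Cheap control has since been applied to agent systems in discrete time (Gugat *et al.*, 2024), and it has led to exponential estimates for particle systems (Herty and Zhou, 2024) and gas networks (Gugat *et al.*, 2026). These later results concern particular dynamics.

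Here we prove the general theorem (Gugat and Lazar, 2023, Theorem 2) without selecting any times and without induction. We apply the hypotheses at *every* time $t$. They bound the integral of the deviation over $[t,T]$ in terms of its integrand at $t$, which is the negative of its derivative. Integration gives an exponential bound, and the theorem follows from $e^{-x}\le 1/x$.

The underlying device is classical. It is the argument behind the Haraux–Komornik integral inequality in stabilization theory (Komornik, 1994, Theorem 8.1). Its closest precedent in optimal control is the analysis of model predictive control by Reble and Allgöwer (2012). For ordinary differential equations, they combine the optimality of end pieces with a bound for the value function in terms of the running cost, and obtain exponential-type estimates for the remaining cost. See Grüne and Rantzer (2008) for discrete time and Coron *et al.* (2020) for a discussion of such bounds. Our contribution is the observation that this device proves the whole theorem of Gugat and Lazar, including the storage function and the additive constant, and gives its sharp form. No result from these works is used in our proofs.

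Section 1.1 describes the problem and Section 2 recalls the turnpike notions. Section 3 contains the results. The complete proof of the main theorem consists of Lemma 1 and the proofs of Theorems 1 and 2. Section 4 gives the examples.

### 1.1. The optimal control problem

We use the setting of Gugat and Lazar (2023). The spaces $\mathcal U$ and $\mathcal Y$ are Banach spaces. For $0\le a<b$, an initial state $y_0\in\mathcal Y$ and a control $u\in L^2((a,b),\mathcal U)$ determine a state $y=\Phi(a,y_0,u)\in C([a,b],\mathcal Y)$ with $y(a)=y_0$. The evolution is compatible with restriction:

$$
y|_{[a_1,b_1]}=\Phi\big(a_1,\,y(a_1),\,u|_{(a_1,b_1)}\big),\qquad a\le a_1<b_1\le b. \tag{1}
$$

Fix closed sets $F\subset\mathcal Y$ and $U\subset\mathcal U$, and a steady state $y^{(\sigma)}\in F$ with static control $u^{(\sigma)}\in U$. A control–state pair $(u,y)$ is *admissible* on $[a,b]$ if $y(t)\in F$ everywhere and $u(t)\in U$ almost everywhere.

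For a continuous running cost $f_0:\mathcal Y\times\mathcal U\to[0,\infty)$, put

$$
\omega(y,u)=f_0(y,u)-f_0(y^{(\sigma)},u^{(\sigma)}),\qquad
J_{(a,b)}(u,y)=\int_a^b\omega(y(s),u(s))\,\mathrm ds .
$$

This is the normalization used for the turnpike results of Gugat and Lazar (2023, Eqn. (18)). Since $\omega$ is bounded below, $J_{(a,b)}$ takes values in $(-\infty,\infty]$.

For $y_0\in F$, problem $P(a,b,y_0)$ is to minimize $J_{(a,b)}$ over the admissible pairs with $y(a)=y_0$. We write $\hat v(a,b,y_0)$ for its optimal value. Optimal pairs need not be unique, and our statements apply to each of them.

The only auxiliary fact that we need is Bellman's principle.

**Lemma 1.** *If $(\hat u,\hat y)$ is optimal for $P(a,b,y_0)$ and has finite cost, then for every $t\in(a,b)$ its restriction to $[t,b]$ is optimal for $P(t,b,\hat y(t))$.*

*Proof.* The restriction is admissible by (1). Let $(u,y)$ be any admissible pair on $[t,b]$ with $y(t)=\hat y(t)$. Apply $\hat u$ before time $t$ and $u$ afterwards. By (1), the resulting state is $\hat y$ on $[a,t]$ and $y$ on $[t,b]$, so the combined pair is admissible. Hence

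$$
J_{(a,b)}(\hat u,\hat y)\le J_{(a,t)}(\hat u,\hat y)+J_{(t,b)}(u,y).
$$

Subtracting the finite number $J_{(a,t)}(\hat u,\hat y)$ gives the claim. ■

## 2. Turnpike properties and strict dissipativity

**Definition 1.** The problems $P(a,b,y_0)$ are *strictly dissipative* at $(y^{(\sigma)},u^{(\sigma)})$ if there are a bounded storage function $S:F\to\mathbb R$ and a continuous, strictly increasing function $\alpha:[0,\infty)\to[0,\infty)$ with $\alpha(0)=0$ such that every admissible pair on every interval $[a,b]$ satisfies

$$
\int_a^b\alpha\big(\|y(s)-y^{(\sigma)}\|_{\mathcal Y}+\|u(s)-u^{(\sigma)}\|_{\mathcal U}\big)\,\mathrm ds
\le J_{(a,b)}(u,y)+S(y(a))-S(y(b)). \tag{2}
$$

Given an optimal pair $(\hat u,\hat y)$ for $P(0,T,y_0)$, we write

$$
d(t)=\|\hat y(t)-y^{(\sigma)}\|_{\mathcal Y}+\|\hat u(t)-u^{(\sigma)}\|_{\mathcal U},
$$

$$
E(t)=\int_t^T\alpha(d(s))\,\mathrm ds,\qquad
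\alpha_0=\alpha\big(\|y_0-y^{(\sigma)}\|_{\mathcal Y}\big).
$$

**Definition 2.** Fix $y_0\in F$. The problems $P(0,T,y_0)$ have the *measure turnpike property* if, for each $\varepsilon>0$, the Lebesgue measure of $\{t\in[0,T]:d(t)>\varepsilon\}$ is bounded independently of $T$. They have the *turnpike property with interior decay* if there are $C>0$ and $\lambda\in(0,1)$ such that

$$
E\big((1-\lambda)T/2\big)\le C/T\qquad\text{for all }T>0.
$$

## 3. Turnpike result

The second hypothesis is inequality (19) of Gugat and Lazar (2023). Their results cover both $\varepsilon_0>0$ and $\varepsilon_0=0$, and we treat the two cases together.

**Definition 3.** The *cheap control condition* holds with constants $\mu_0>0$ and $\varepsilon_0\ge0$ if, whenever $0\le a<b$, $y_0\in F$ and $\hat y$ is an optimal state for $P(a,b,y_0)$,

$$
\hat v(a,b,y_0)+S(y_0)-S(\hat y(b))\le\mu_0\,\alpha\big(\|y_0-y^{(\sigma)}\|_{\mathcal Y}\big)+\varepsilon_0. \tag{3}
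$$

In particular, optimal pairs then have finite cost.

**Theorem 1.** *Assume strict dissipativity (2) and the cheap control condition (3). Then for all $T>0$ and $y_0\in F$, every optimal pair for $P(0,T,y_0)$ satisfies*

$$
E(t)\le\mu_0\,\alpha_0\,e^{-t/\mu_0}+\varepsilon_0,\qquad 0\le t\le T. \tag{4}
$$

*Proof.* For $t\in[0,T)$, the pair is optimal on $[t,T]$ by Lemma 1. Applying (2) and then (3) on this interval gives

$$
\begin{aligned}
E(t)&\le\hat v(t,T,\hat y(t))+S(\hat y(t))-S(\hat y(T))\\
&\le\mu_0\,\alpha\big(\|\hat y(t)-y^{(\sigma)}\|_{\mathcal Y}\big)+\varepsilon_0 .
\end{aligned} \tag{5}
$$

In particular, $E(0)-\varepsilon_0\le\mu_0\alpha_0<\infty$. So $E$ is absolutely continuous, with $E'(t)=-\alpha(d(t))$ almost everywhere. Since $\alpha$ is increasing, (5) yields

$$
E(t)-\varepsilon_0\le-\mu_0E'(t)\qquad\text{for almost every }t.
$$

Thus the absolutely continuous function $e^{t/\mu_0}(E(t)-\varepsilon_0)$ is nonincreasing. Its value at $t=0$ is at most $\mu_0\alpha_0$, which proves (4). ■

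The next statement is the main theorem of Gugat and Lazar (2023, Theorem 2). The left-hand side of (6) is their $A_n$, and $\ell_k$ is the length of their interval $I_k(\lambda,T)$.

**Theorem 2.** *Assume (2) and (3). Let $T>0$, $y_0\in F$ and $\lambda\in(0,1)$. For integers $k\ge0$ put*

$$
\ell_k=\lambda^k(1-\lambda)\frac T2,\qquad
g_0=\frac{\mu_0}{\ell_0},\qquad
g_{k+1}=\frac{\mu_0}{\ell_{k+1}}(g_k+1).
$$

*Then, for every optimal pair for $P(0,T,y_0)$ and every integer $n\ge0$,*

$$
E\Big((1-\lambda^{n+1})\frac T2\Big)\le\frac{\mu_0^{\,n+2}}{\prod_{k=0}^n\ell_k}\,\alpha_0+\varepsilon_0\,(g_n+1). \tag{6}
$$

*The inequality remains true with $g_n$ replaced by $0$.*

The other two results of that paper, its Theorem 1 and Corollary 1, follow directly.

**Corollary 1.** *Assume (2) and (3) with $\varepsilon_0=0$, and let $y_0\in F$ and $\lambda\in(0,1)$. Then both properties of Definition 2 hold. Moreover, with*

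$$
C_n=\frac{2^n\mu_0^{\,n+1}}{\lambda^{n(n-1)/2}(1-\lambda)^n},\qquad
G(T)=\sum_{n=1}^\infty\frac{T^n}{2^nC_n},
$$

*we have, for all $T>0$ and $n\ge1$,*

$$
E(T/2)\le\frac{C_n}{T^n}\,\alpha_0,\qquad E(T/2)\le\frac{\alpha_0}{G(T)}. \tag{7}
$$

*Proof.* By Markov's inequality and (4), the set where $d>\varepsilon$ has measure at most $E(0)/\alpha(\varepsilon)\le\mu_0\alpha_0/\alpha(\varepsilon)$. Interior decay is the case $n=0$ of (6).

Since $E$ is nonincreasing and $\prod_{k=0}^{n-1}\ell_k=\mu_0^{n+1}T^n/C_n$, inequality (6) with index $n-1$ gives the first bound in (7). Multiplying it by $T^n/(2^nC_n)$ and summing over $n\ge1$ gives the second. ■

**Remark 1.** Gugat and Lazar note that the rate $1/G(T)$ is slower than exponential. Under the same hypotheses, including $\varepsilon_0=0$, Theorem 1 gives $E(rT)\le\mu_0\alpha_0e^{-rT/\mu_0}$ for every $r\in(0,1)$. Like theirs, this is an integral estimate and not a pointwise one.

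It remains to read off Theorem 2 from (4).

*Proof.* (Theorem 2) We have $(1-\lambda^{n+1})T/2=\ell_0+\dots+\ell_n$. By (4) and the inequality $e^{-x}\le1/x$ for $x>0$,

$$
E(\ell_0+\dots+\ell_n)\le\mu_0\alpha_0\prod_{k=0}^ne^{-\ell_k/\mu_0}+\varepsilon_0
\le\mu_0\alpha_0\prod_{k=0}^n\frac{\mu_0}{\ell_k}+\varepsilon_0 .
$$

Since $g_n>0$, both assertions follow. ■

## 4. Examples

The following examples show that (4) is sharp. In both, $\mathcal Y=\mathcal U=\mathbb R$, $y^{(\sigma)}=u^{(\sigma)}=0$ and $\alpha(z)=z$.

**Example 1.** (*The rate and the prefactor*) Given $\mu_0>0$, let

$$
y'=-y/\mu_0+u,\qquad F=U=[0,\infty),\qquad f_0(y,u)=|y|+|u|.
$$

Then (2) holds with $S=0$. A nonnegative control can only increase the state, so the optimal control is zero and $\hat v(a,b,y_0)=\mu_0y_0(1-e^{-(b-a)/\mu_0})$. Hence (3) holds with the given $\mu_0$ and with $\varepsilon_0=0$. We have

$$
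E(t)=\mu_0\alpha_0\big(e^{-t/\mu_0}-e^{-T/\mu_0}\big),
$$

which tends to the right-hand side of (4) as $T\to\infty$. So neither the rate $1/\mu_0$ nor the prefactor $\mu_0$ can be improved uniformly in $T$. ♦

**Example 2.** (*The additive constant*) Let

$$
y'=-y+u,\qquad F=U=[0,1],\qquad f_0(y,u)=4|y|+2|1-u|.
$$

Every control with values in $U$ keeps the state in $F$. Along admissible pairs, $\omega=4y-2u=y+u-3y'$. So (2) holds with equality for $S(y)=-3y$. Solving the state equation gives

$$
J_{(a,b)}(u,y)=4y_0(1-e^{a-b})+\int_a^b(2-4e^{s-b})\,u(s)\,\mathrm ds .
$$

The optimal control therefore equals $1$ where $b-s<\ln2$ and $0$ elsewhere. The left-hand side of (3) is

$$
\int_a^b(\hat y+\hat u)\,\mathrm ds
=y_0(1-e^{a-b})+\int_a^b(2-e^{s-b})\,\hat u(s)\,\mathrm ds
\le y_0+2\ln2-\tfrac12 .
$$

Thus (3) holds with $\mu_0=1$ and $\varepsilon_0=2\ln2-\frac12$. For $0\le t\le T-\ln2$, the same identity on $[t,T]$ gives

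$$
E(t)=y_0\big(e^{-t}-e^{-T}\big)+\varepsilon_0 .
$$

When $y_0=0$, equality holds in (4) at all these times. Hence the coefficient of $\varepsilon_0$ in (4) cannot be lowered. ♦

## 5. Conclusion

For problems without terminal constraints, strict dissipativity and cheap control imply the inequality $\mu_0E'+E\le\varepsilon_0$ along every optimal pair. Integrating it once proves the theorem of Gugat and Lazar for all $n$ and $\lambda$ simultaneously and removes the error term $\varepsilon_0g_n$. When $\varepsilon_0=0$, it also improves their superpolynomial decay of the integrated deviation to exponential decay, at the best rate that the hypotheses allow.
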